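# On a Short Proof of Lucidi's Global Optimality Condition for Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucidi proved that a smooth nonlinear program with a nonempty connected feasible set has exactly one Karush–Kuhn–Tucker (KKT) point, provided that a perturbation of the feasible set is bounded, the active constraint gradients are independent at every feasible point, and every KKT point is a strict local minimum point. We give a short proof of this theorem whose only ingredient beyond calculus and elementary topology is the classical multiplier rule.

First we show that a proximal step is a continuous map of the feasible set into itself, which fixes the KKT points and lowers the objective function elsewhere. Then we obtain uniqueness from the fact that the iterates of this map preserve connectedness. The proof allows weaker regularity assumptions: twice continuously differentiable data, a compact feasible set and the Mangasarian–Fromovitz condition.

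**Key words.** Constrained global optimization, global optimality, strict local minima, proximal map, connectedness.

## 1. Introduction

We are concerned with the problem

$$
\begin{aligned}
\text{minimize}\quad & f(x)\\
\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,
\end{aligned}
\tag{P}
$$

in which $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^q$ are twice continuously differentiable. Its feasible set is

$$
\mathcal F:=\{x\in\mathbb R^n:\ g(x)\le0,\ h(x)=0\}.
$$

The question is when local information at the KKT points forces Problem (P) to have only one such point.

For unconstrained problems, Gabrielsen [1] showed that a continuously differentiable coercive function whose stationary points are all strict local minimum points has a single stationary point. Related results follow from mountain pass theorems [2–4]; see [5] for a recent account.

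The constrained statement is Theorem 3 of Lucidi [6], the main result of Section 3 of that paper, and we reproduce it as Corollary 1 below. Its proof replaces Problem (P) by a continuously differentiable exact penalty function. It imports the exactness theory of that function, proves two further exactness results, shows that the domain of the function is connected, and finally invokes Gabrielsen's theorem. One could instead start from critical point theory on metric spaces [4] or on constraint sets [7]. That route rests on a deformation theorem or a variational principle, and on matching its notion of critical point with the KKT conditions.

The proof given here needs none of these results, and it does not assume the unconstrained case. It has two steps. First, if $\mathcal F$ is compact and satisfies the Mangasarian–Fromovitz condition, then minimizing $f(z)+\rho\|z-x\|^2$ over $z\in\mathcal F$, for a large $\rho$, defines a continuous descent map $T$ whose fixed points are the KKT points. Second, if $\mathcal F$ is connected, each set $T^k(\mathcal F)$ is connected and contains every KKT point. If the highest KKT point is a strict local minimum point, then for large $k$ this set lies too low to cross a small sphere around that point. Hence there is no other KKT point.

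The ideas behind both steps are known. The proximal map is due to Moreau [8], and convexification by a proximal term was used by Bertsekas [9]. Single-valuedness of the proximal map for nonconvex problems belongs to the theory of prox-regularity [10], and the link between the constraint qualification and bounded multipliers goes back to Gauvin [11]. Pushing a connected set below a barrier is the idea of the mountain pass theorem [2], and our decrease estimate is the usual one for descent methods [12]. Our contribution is to combine them into a direct proof, which we have not found in the literature.

Section 2 constructs $T$, and Section 3 proves the optimality condition. Section 4 records a consequence for the proximal point algorithm, which is not needed for the proof. The Appendix states the multiplier rule.

## 2. The Proximal Map

We write $c:=(g,h)$, and we let $\nabla c(x)$ be the matrix whose columns are the gradients of the constraints. A prime denotes transposition, and norms are Euclidean. For $y\in\mathcal F$ the cone of admissible multipliers is

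$$
U(y):=\{u=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^q:\ \lambda\ge0,\ \lambda_i g_i(y)=0,\ i=1,\dots,m\},
$$

so that

$$
u'c(z)\le 0=u'c(y)\qquad\text{for all } y,z\in\mathcal F,\ u\in U(y).
\tag{1}
$$

The Lagrangian is $L(z,u):=f(z)+u'c(z)$. A point $y\in\mathcal F$ is a *KKT point* of Problem (P) if $\nabla f(y)+\nabla c(y)u=0$ for some $u\in U(y)$. It is a *strict local minimum point* if $f(z)>f(y)$ for all $z\in\mathcal F\setminus\{y\}$ near $y$.

Two hypotheses are used.

**ASSUMPTION A1.** *The set $\mathcal F$ is nonempty and compact.*

**ASSUMPTION A2.** *If $y\in\mathcal F$, $u\in U(y)$ and $\nabla c(y)u=0$, then $u=0$.*

Assumption A2 is the dual form of the Mangasarian–Fromovitz condition. Under it, any minimum point of a smooth function on $\mathcal F$ is a KKT point for that function (Theorem A of the Appendix).

**PROPOSITION 1.** *Under Assumptions A1 and A2 there is a continuous map $T:\mathcal F\to\mathcal F$ such that:*

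*(a) $T(x)=x$ if $x$ is a KKT point of Problem (P);*

*(b) $f(T(x))<f(x)$ at every other point $x\in\mathcal F$.*

*Proof.* The pairs $(y,u)$ with $y\in\mathcal F$, $u\in U(y)$ and $\|u\|=1$ form a compact set, on which $\nabla c(y)u\neq0$. By homogeneity there is a $\sigma>0$ such that

$$
\sigma\|u\|\le\|\nabla c(y)u\|\qquad\text{for all } y\in\mathcal F,\ u\in U(y).
\tag{2}
$$

Take a closed ball $B\supseteq\mathcal F$ and put $\ell:=\max_B\|\nabla f\|$. By compactness we can fix $\rho>0$ so large that

$$
\nabla_z^2L(z,u)+2\rho I\ \text{ is positive definite for all } z\in B,\ \|u\|\le 3\ell/\sigma .
\tag{3}
$$

For $x\in\mathcal F$, consider the problem

$$
\text{minimize}\quad f_x(z):=f(z)+\rho\|z-x\|^2\qquad\text{s.t.}\quad z\in\mathcal F.
\tag{P$_x$}
$$

*We claim that a KKT point $y$ of $(\mathrm P_x)$ with $f_x(y)\le f(x)$ is the only global minimum point of $(\mathrm P_x)$.*

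Indeed, $\rho\|y-x\|^2\le f(x)-f(y)\le\ell\|y-x\|$, and so $\rho\|y-x\|\le\ell$. If $u\in U(y)$ is a multiplier of $y$ for $(\mathrm P_x)$, then (2) gives

$$
\sigma\|u\|\le\|\nabla c(y)u\|=\|\nabla f(y)+2\rho(y-x)\|\le3\ell .
$$

By (3), the function $\psi:=f_x+u'c$ is therefore strictly convex on $B$. Since $\nabla\psi(y)=0$, we obtain from (1)

$$
f_x(z)\ge\psi(z)>\psi(y)=f_x(y)\qquad\text{for all } z\in\mathcal F\setminus\{y\},
$$

which is the claim.

Problem $(\mathrm P_x)$ has a global minimum point $y$. This is a KKT point of $(\mathrm P_x)$ by Theorem A, and $f_x(y)\le f_x(x)=f(x)$. By the claim it is unique, and we call it $T(x)$.

Because $\nabla f_x(x)=\nabla f(x)$, the point $x$ is a KKT point of (P) exactly when it is a KKT point of $(\mathrm P_x)$. If it is one, the claim with $y=x$ gives (a). If it is not, then $T(x)\ne x$, and $f(T(x))<f_x(T(x))\le f(x)$ gives (b).

Finally, let $x_k\to x$ in $\mathcal F$. Passing to the limit in $f_{x_k}(T(x_k))\le f_{x_k}(z)$, for $z\in\mathcal F$, shows that every limit point of $\{T(x_k)\}$ solves $(\mathrm P_x)$, and hence equals $T(x)$. As $\mathcal F$ is compact, $T(x_k)\to T(x)$. □

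## 3. The Global Optimality Condition

We denote by $T^k$ the $k$-th iterate of the map of Proposition 1. These iterates carry the whole feasible set below any level that lies above the KKT points.

**PROPOSITION 2.** *Let Assumptions A1 and A2 hold, and suppose that $f<\beta$ at every KKT point. Then, for all sufficiently large $k$, we have $f<\beta$ on $T^k(\mathcal F)$.*

*Proof.* The compact set $D:=\{x\in\mathcal F: f(x)\ge\beta\}$ contains no KKT point. Hence there is a $\delta>0$ such that $f(T(x))\le f(x)-\delta$ on $D$. Since $T$ never increases $f$, if $T^k(x)\in D$ then $x,T(x),\dots,T^{k-1}(x)$ also lie in $D$. In that case

$$
\beta\le f(T^k(x))\le\max_{\mathcal F}f-k\delta,
$$

which is impossible once $k\delta>\max_{\mathcal F}f-\beta$. □

The main result now follows from the intermediate value theorem.

**THEOREM 1.** *Suppose that:*

*(i) $\mathcal F$ is nonempty, compact and connected;*

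*(ii) Assumption A2 holds;*

*(iii) each KKT point of Problem (P) is a strict local minimum point.*

*Then Problem (P) has exactly one KKT point, and this is its unique global minimum point.*

*Proof.* The KKT points are the fixed points of $T$, so they form a compact set. This set contains all the global minimum points, so it is nonempty. Let $x^*$ be a KKT point at which $f$ is *largest*, and suppose that there is another KKT point $\bar x$.

By (iii) we can choose $r\in(0,\|\bar x-x^*\|)$ such that $f>f(x^*)$ on the compact set

$$
S:=\{x\in\mathcal F:\ \|x-x^*\|=r\}.
$$

For every $k$, the set $T^k(\mathcal F)\subseteq\mathcal F$ is connected and contains the fixed points $x^*$ and $\bar x$. Therefore it meets $S$. In particular $S$ is nonempty, and $\beta:=\min_S f>f(x^*)$.

By the choice of $x^*$, we have $f<\beta$ at every KKT point. Proposition 2 then shows that $T^k(\mathcal F)$ misses $S$ for large $k$, a contradiction. Thus $x^*$ is the only KKT point, and so also the only global minimum point. □

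Assumption (iii) was used only at $x^*$. It is therefore enough that one KKT point of largest objective value be a strict local minimum point. At no stage did we need the KKT points to be isolated or nondegenerate.

Lucidi's theorem, which is stated in [6] for three times continuously differentiable data, is a special case.

**COROLLARY 1** ([6], Theorem 3). *Suppose that:*

*(i) $\mathcal F$ is nonempty and connected;*

*(ii) for some $\alpha>0$ and $p\ge2$, the set*

$$
\mathcal A_{\alpha p}:=\Big\{x\in\mathbb R^n:\ \sum_{i=1}^m\max[0,g_i(x)]^p+\sum_{j=1}^q h_j(x)^2<\alpha\Big\}
$$

*is bounded;*

*(iii) at each $x\in\mathcal F$, the vectors $\nabla g_i(x)$ with $g_i(x)=0$, together with $\nabla h_1(x),\dots,\nabla h_q(x)$, are linearly independent;*

*(iv) each KKT point of Problem (P) is a strict local minimum point.*

*Then Problem (P) has exactly one KKT point, and it is a global minimum point.*

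*Proof.* The set $\mathcal F$ is closed and contained in $\mathcal A_{\alpha p}$, so it is compact. A vector $u\in U(y)$ has zero components at the constraints that are inactive at $y$, so (iii) implies Assumption A2. Theorem 1 now applies. □

## 4. A Consequence for the Proximal Point Algorithm

The map used in the proof also locates the solution.

**PROPOSITION 3.** *Let the assumptions of Theorem 1 hold, let $x^*$ be the global minimum point, and let $\rho>0$ satisfy (3). Then the iteration $x_{k+1}=T(x_k)$ converges to $x^*$, uniformly with respect to $x_0\in\mathcal F$.*

*Proof.* Fix $\varepsilon>0$. Since $x^*$ is the only global minimum point, there is a $\beta>f(x^*)$ such that $f\ge\beta$ on the compact set $\{x\in\mathcal F:\|x-x^*\|\ge\varepsilon\}$. Since $x^*$ is also the only KKT point, Proposition 2 shows that $T^k(\mathcal F)$ misses this set for all large $k$. □

This statement is qualitative. It gives no rate of convergence, and the threshold for $\rho$ depends on constants that are usually unknown in practice.

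## Appendix

The one result quoted in the proofs is the Fritz John multiplier rule, in the form given by Mangasarian and Fromovitz [13].

**THEOREM A.** *Let $\varphi:\mathbb R^n\to\mathbb R$, $g$ and $h$ be continuously differentiable, and let $y$ minimize $\varphi$ on $\mathcal F$. Then there are $u_0\ge0$ and $u\in U(y)$, not both zero, such that*

$$
u_0\nabla\varphi(y)+\nabla c(y)u=0 .
$$

Assumption A2 excludes $u_0=0$. Dividing by $u_0$ shows that $y$ is then a KKT point for the minimization of $\varphi$ on $\mathcal F$.
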